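\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,parskip}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oD}{\overline D}
\allowdisplaybreaks

\title{Minimax Market Making in Prediction Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Optimal quotes in a prediction market are usually derived from a model of the price, although neither the arrival of news nor the information content of orders is known. We solve the market making problem without such a model, in the limit of high trading activity. The market maker knows the fill intensities, which are proportional to a parameter $n$ and satisfy regularity conditions, and pays quadratic inventory penalties. The price may be any martingale in $(0,1)$. It may jump, react to the inventory, and move against the market maker at each fill. We prove that the minimax shortfall from the revenue of balanced trading is $u\sqrt n+o(\sqrt n)$, and we characterize $u$ by a nonlocal equation whose Hamiltonian is a Schr\"odinger eigenvalue. Nearly optimal strategies impose inventory limits of order $n^{1/4}$ and skew their quotes by a regularized logarithmic derivative of the ground state. We also obtain the sharp constants for prices that do not jump at fills and for exogenous prices. For all admissible intensities, the ratio of these two constants is exactly $\pi$. For constant coefficients, both are in closed form, and the general problem reduces to an ordinary differential equation.
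\end{abstract}

\maketitle

\section{Introduction}

This paper asks how a market maker should quote a binary contract when the law of its price is unknown. For an ordinary asset, some bound on volatility is needed before this question makes sense. A prediction market supplies the bound itself. If the contract trades at $p$, the total variance still to come is $p(1-p)$, however the information arrives. We show that this constraint is enough to determine the worst-case cost of providing liquidity in an active market, together with quotes that attain it asymptotically.

\subsection{Price Dynamics in Prediction Markets}
The price of a binary contract is a conditional probability, and hence a bounded martingale. Little else is agreed upon. \citet{MRZ} discuss a range of diffusion models and match each with an automated market maker, and \citet{BZ} select continuous martingales by optimality criteria. Using Kalshi data, \citet{Xi} find that volatility reflects both the approaching deadline and informed order flow. They also find that some contracts evolve smoothly, while others move in jumps.

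\subsection{Market Making under Uncertainty}

\subsubsection{Inventory Models}
In the framework of \citet{AS}, a market maker controls the intensities of buy and sell orders through the quotes. For exponential intensities and Brownian prices, \citet{GLF} express the long-run optimal quotes through a principal eigenvector. A Gaussian approximation of this eigenvector gives the familiar skew that is linear in inventory.

Our starting point is \citet{FN}, who bring this framework to prediction markets. Their price is a known diffusion in $(0,1)$, independent of the noise that drives the orders. They prove that the Hamilton--Jacobi--Bellman equation has a unique classical solution and verify the resulting quotes. In simulations, they observe that most of the risk can be removed at a small cost in expected profit.

Uncertainty about the model is treated by \citet{NOZ} and \citet{CDJ}, who perturb a reference model, and by \citet{SS}, who train against an adversary that controls a few parameters. In online learning, prices may be adversarial, but performance is compared with a restricted family of strategies, cf.\ \citet{AK} and \citet{MR}.

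\subsubsection{Informed Trading}
In \citet{GM}, \citet{Kyle}, and \citet{Back}, prices move because orders carry information. The largest gain that an informed player can extract from a risk-neutral opponent in $n$ rounds is governed by the maximal variation of a martingale, cf.\ \citet{DMS} and \citet{DM10}. For martingales in $[0,1]$, \citet{MZ} show that this variation is asymptotically $\sqrt n\,\mathcal I(p)$, where $\mathcal I(p)$ is the standard normal density at its $p$-quantile; see also \citet{DM98}. Risk aversion is added by \citet{DMF}, and \citet{CMS} study an inventory-averse market maker who uses linear quotes against a strategic informed trader.

We know of no earlier sharp minimax result for a market maker who faces both inventory risk and adverse selection under an unrestricted martingale price.

\subsection{Main Contributions}
We keep the quotes, the intensities, and the variance penalties of \citet{FN}. We multiply the intensities by $n$, remove the prescribed inventory bound, and drop the price model. The intensities remain known and must satisfy Assumption~\ref{ass}, which covers the specification in their numerical study. Performance is measured by the shortfall from the revenue of balanced trading, which is of order $n$.

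We consider three nested classes of markets. In the first, the price is exogenous. In the second, news may be timed against the inventory, but the price does not jump at fills. In the third, the price is an arbitrary martingale in $(0,1)$, so that fills may be informative. We obtain the following results as $n\to\infty$.

\begin{enumerate}[(i)]
\item In class $i$, the minimax shortfall is $\sqrt n\,u_i(0,p_0)+o(\sqrt n)$, where $u_i$ is the unique solution of an explicit nonlocal equation (Theorems~\ref{thm:pde} and~\ref{thm:main}). The lower bound holds even if the market maker knows how the price is generated.
\item We always have $u_2=\pi u_1$. Adversarial timing of news thus multiplies the worst-case cost of inventory by a universal constant.
\item For every $\eta>0$, the value is attained within $\eta\sqrt n$ by switching among finitely many explicit rules. These use a linear skew in the first class. In the other two classes, they use an inventory limit of order $n^{1/4}$ and a skew derived from a ground state. In the second class, this skew is a regularized tangent.
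\item For constant coefficients, $u_1$ and $u_2$ are multiples of $\sqrt{(T-t)p(1-p)}$, and $u_3$ is given by an ordinary differential equation. As risk aversion vanishes, $u_3$ converges to a multiple of the Mertens--Zamir function (Theorem~\ref{thm:explicit}).
\end{enumerate}

The proof uses the perturbed test functions of \citet{Evans}, which \citet{ST} apply to small transaction costs. It also uses Perron's method \citep{Ishii} in a form inspired by \citet{Sirbu}. The main difficulty is that time scales do not separate. A jump can carry the price, before the market maker can react, to a level at which a much smaller inventory is appropriate. This is why the limit equation is nonlocal.

Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:main} states the main results. Section~\ref{sec:explicit} gives explicit solutions, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

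\section{Market Model and Control Problem}\label{sec:model}

We fix a horizon $T>0$, a trade size $\Delta>0$, risk aversion parameters $\gamma,\gamma_T>0$, and an initial price $p_0\in(0,1)$. We write
\[
\omega(p):=p(1-p),\qquad \eps:=n^{-1/4},
\]
and denote the jump of a process $Z$ at time $t$ by $\delta Z_t$. Quotes are denoted by $\xi$, since $\pi$ has its usual meaning. In sums over the two sides $\circ\in\{b,a\}$, the sign $\pm$ is $+$ for the bid and $-$ for the ask. Constants $c,C>0$ do not depend on $n$, the strategy, or the market.

\subsection{The Model}

\subsubsection{Order Intensities}
A quote $\xi\in[0,1]$ on side $\circ$ is filled at rate $n\Lambda^\circ(t,p,\xi)$, where $\Lambda^b$ and $\Lambda^a$ satisfy condition (A1) of Assumption~\ref{ass} below. Fix $(t,p)$, and let $\Xi^\circ$ be the inverse of $\Lambda^\circ(t,p,\cdot)$. By (A1), the functions $l\mapsto l\,\Xi^b(l)$ and $l\mapsto-l\,\Xi^a(l)$ have positive second derivatives.

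Buying and selling at a common rate $nl$ earns $n\Delta\, l(\Xi^a(l)-\Xi^b(l))$ per unit of time. This expression is strictly concave in $l$. It vanishes at $l=0$, is positive for small $l$, and is nonpositive at the largest common rate. It therefore has a unique maximizer $\lambda=\lambda(t,p)>0$, which is interior. We define the \emph{balanced revenue} $h$ and the \emph{clearing price} $r\in(0,1)$ by
\[
h:=\Delta\lambda\big(\Xi^a(\lambda)-\Xi^b(\lambda)\big),\qquad
r:=\partial_l\big(l\,\Xi^b(l)\big)\big|_{l=\lambda}=\partial_l\big(l\,\Xi^a(l)\big)\big|_{l=\lambda}.
\]
We identify a quote with its relative fill rate $x^\circ:=\Lambda^\circ(t,p,\xi^\circ)/\lambda$ and set
\begin{align*}
\ell^b(t,p,x)&:=\big(r-\Xi^b(\lambda)\big)-x\big(r-\Xi^b(\lambda x)\big),\\
\ell^a(t,p,x)&:=\big(\Xi^a(\lambda)-r\big)-x\big(\Xi^a(\lambda x)-r\big).
\end{align*}
These losses are nonnegative and convex in $x$. They vanish at $x=1$ and are at most $1$ at $x=0$. Finally, let
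\[
m^\circ(t,p):=\partial_{xx}\ell^\circ(t,p,1)>0,\qquad \frac1m:=\frac1{m^b}+\frac1{m^a}.
\]

\subsubsection{Information and Price Dynamics}
A \emph{strategy} $\xi=(\xi^b,\xi^a)$ is a predictable $[0,1]^2$-valued functional of the paths of the price and of the fills. A \emph{market} for $\xi$ is a filtered probability space, satisfying the usual conditions, that carries
\begin{enumerate}[(i)]
\item a c\`adl\`ag martingale $(p_t)_{t\in[0,T]}$ with values in $(0,1)$, starting at $p_0$,
\item counting processes $N^b$ and $N^a$ without common jumps, whose intensities are $n\Lambda^\circ(t,p_{t-},\xi^\circ_t)$,
\item an outcome $Y\in\{0,1\}$ with $\P(Y=1\mid\F_T)=p_T$.
\end{enumerate}
Almost every path of $p$ stays in a compact subset of $(0,1)$, and $\E[p]_T\le\omega(p_0)$. We distinguish three classes $\M_1(\xi)\subset\M_2(\xi)\subset\M_3(\xi)$.

\emph{Exogenous prices.} A market belongs to $\M_1(\xi)$ if the intensities in (ii) are unchanged when the whole path of $p$ is added to $\F_0$. The diffusion models of \citet{FN}, with the filtration generated by their driving noises, are of this kind.

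\emph{Timed news.} A market belongs to $\M_2(\xi)$ if $p$ does not jump at fills. The timing and the size of price moves may depend on past fills.

\emph{Informed order flow.} The class $\M_3(\xi)$ contains all markets for $\xi$. By Bayes' rule, a price jump at a fill means that the fill is informative about $Y$. The market maker thus knows the total fill rate, but not how much of it is informed.

\subsubsection{Cash and Inventory Dynamics}
Inventory and cash start at zero and satisfy
\[
dq_t=\Delta\,(dN^b_t-dN^a_t),\qquad dX_t=\Delta\,(\xi^a_t\,dN^a_t-\xi^b_t\,dN^b_t).
\]
We call $y_t:=\eps q_t$ the scaled inventory.

\subsection{The Optimization Problem}
The objective of a strategy $\xi$ in a market $M$ is
\[
\mathcal J^n(\xi,M):=\E\bigg[X_T+q_TY-\gamma\int_0^Tq_{t-}^2\,d[p]_t-\Pi\bigg],\qquad \Pi:=\gamma_Tq_T^2\,\omega(p_T).
\]
For a diffusion, this is the criterion of \citet{FN} with their settlement variance penalty. The \emph{shortfall} and its minimax values are
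\[
R^n(\xi,M):=n\,\E\int_0^Th(t,p_t)\,dt-\mathcal J^n(\xi,M),\qquad
R^n_i:=\inf_\xi\sup_{M\in\M_i(\xi)}R^n(\xi,M).
\]
The benchmark is evaluated along the actual price path, so the market maker is not charged when the price moves to a region of low activity. If $h$ does not depend on $p$, then $n\int_0^Th\,dt-R_i^n$ is the robust value $\sup_\xi\inf_M\mathcal J^n(\xi,M)$.

Let $r_t:=r(t,p_t)$, and define the cumulative cost
\[
\Gamma_t:=n\Delta\int_0^t\lambda\,\big(\ell^b(x^b_s)+\ell^a(x^a_s)\big)\,ds-\sum_{s\le t}\delta q_s\,\delta r_s+\gamma\int_0^tq_{s-}^2\,d[p]_s,
\]
where the coefficients are evaluated at $(s,p_s)$. Its three terms are forgone spread, adverse selection, and inventory risk. Integration by parts gives
\[
d(X_t+q_tr_t)=\Delta(r_{t-}-\xi^b_t)\,dN^b_t+\Delta(\xi^a_t-r_{t-})\,dN^a_t+q_{t-}\,dr_t+\delta q_t\,\delta r_t.
\]
The compensator of the first two terms is $n(h-\Delta\lambda(\ell^b+\ell^a))\,dt$. Since $\E[q_TY]=\E[q_Tp_T]$, we obtain
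\begin{equation}\label{eq:identity}
R^n(\xi,M)=\E[\Gamma_T+\Pi]-\E\bigg[\int_0^Tq_{t-}\,dr_t+q_T(p_T-r_T)\bigg].
\end{equation}
The variables $N^b_T$, $N^a_T$, and $[p]_T$ have moments of all orders. Consequently, $\sup_t|\Gamma_t|$ is integrable, and the local martingales appearing in this paper are martingales.

\subsection{The Limit Equation}
Let $\oD:=[0,T]\times[0,1]$, $D:=[0,T)\times(0,1)$, and $\partial^*D:=\oD\setminus D$. The intensities enter the limit only through
\[
A:=2\gamma\Delta^3\lambda m\qquad\text{and}\qquad S:=\tfrac12\Delta^2\lambda\,(\partial_pr)^2,
\]
which measure inventory risk and adverse selection, respectively. For a function $\varphi$ on $\oD$, we define a local and a global curvature by
\begin{gather*}
\kappa[\varphi]:=-\tfrac12\partial_{pp}\varphi,\qquad K[\varphi](t,p):=\inf_{p'\in[0,1]\setminus\{p\}}K[\varphi](t,p;p'),\\
K[\varphi](t,p;p'):=\frac{\varphi(t,p)+\partial_p\varphi(t,p)(p'-p)-\varphi(t,p')}{(p'-p)^2}.
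\end{gather*}
Note that $K[\varphi]\le\kappa[\varphi]$. For $0<K\le\kappa$, let
\[
\cE(A,S;\kappa,K):=\inf\bigg\{\int\Big(A\psi'(s)^2+\frac{S\,\psi(s)^2}{\kappa-s^2}\Big)ds:\ \psi\in H^1_0(-\sqrt K,\sqrt K),\ \|\psi\|_{L^2}=1\bigg\}.
\]
If $K<\kappa$, this is the principal eigenvalue of a regular Sturm--Liouville problem. Its positive eigenfunction, the \emph{ground state}, is smooth on the closed interval and has nonzero slope at the endpoints. For $z=(t,p)\in D$, set
\[
F_1(z,\kappa,K):=\frac{A(z)}{4K},\qquad F_2(z,\kappa,K):=\frac{\pi^2A(z)}{4K}=\cE(A(z),0;\kappa,K),
\]
\[
F_3(z,\kappa,K):=\cE(A(z),S(z);\kappa,K),
\]
and $F_i:=+\infty$ if $K\le0$. The limit equation for class $i$ is
\begin{equation}\label{eq:limit}
\G_i[u]:=\partial_tu+F_i\big(\cdot,\kappa[u],K[u]\big)=0\quad\text{on }D,\qquad u=0\quad\text{on }\partial^*D.
\end{equation}

We say that $\varphi\in C^\infty(\oD)$ \emph{touches $u$ from above at $z$} if $\varphi\ge u$ on all of $\oD$ and $\varphi(z)=u(z)$. A bounded upper semicontinuous function $u$ is a \emph{subsolution} if $\G_i[\varphi](z)\ge0$ whenever $\varphi$ touches $u$ from above at $z\in D$. A bounded lower semicontinuous function $u$ is a \emph{supersolution} if $\G_i[\varphi](z)\le0$ whenever $\varphi$ touches $u$ from below at $z\in D$. A \emph{viscosity solution} is both.

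\begin{remark}
The equation has the following interpretation. An adversary who spends a unit of variance loses future value $\kappa\sqrt n$ by moving the price in small steps, but only $K\sqrt n$ by choosing the best jump. Either move inflicts the penalty $\gamma q^2$. Hence the market maker must keep $\gamma q^2\le K\sqrt n$, which is the Dirichlet condition. Within this limit, small informative moves at fills have the net price $\kappa\sqrt n-\gamma q^2$ per unit of variance. Optimizing their size produces the potential $S/(\kappa-s^2)$ with $s^2=\gamma y^2$.
\end{remark}

\section{Main Results}\label{sec:main}

The following conditions are in force throughout. They concern only the intensities.

\begin{assumption}[Global Assumptions]\label{ass}\
\begin{enumerate}
\item[(A1)] The functions $\Lambda^b,\Lambda^a\colon[0,T]\times(0,1)\times[0,1]\to[0,\infty)$ are bounded and continuous, and $\Lambda^b(t,p,0)=\Lambda^a(t,p,1)=0$. For $\xi\in(0,1)$, they are of class $C^2$ in $\xi$, with
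\[
\partial_\xi\Lambda^b>0>\partial_\xi\Lambda^a\qquad\text{and}\qquad\Lambda^\circ\,\partial_{\xi\xi}\Lambda^\circ<2(\partial_\xi\Lambda^\circ)^2.
\]
\item[(A2)] On $[0,T]\times(0,1)$, the function $\lambda$ is continuous, and $r$ is of class $C^{1,2}$ with bounded derivatives.
\item[(A3)] There is $x_0\in(0,1)$ such that all relative fill rates in $[1-x_0,1+x_0]$ are attainable, and $\partial_{xx}\ell^\circ$ is bounded and continuous on $[0,T]\times(0,1)\times[1-x_0,1+x_0]$.
\end{enumerate}
\end{assumption}

Condition (A1) follows from the conditions of \citet{FN} together with the boundary values that they recommend. These boundary values allow a quote to be withdrawn. Lemma~\ref{lem:example} verifies (A1)--(A3) for their specification, in which activity vanishes at both ends of the price interval.

\subsection{The Quoting Rule}
Let $\hat m^b,\hat m^a,\chi_0>0$ be constants, let $1/\hat m:=1/\hat m^b+1/\hat m^a$, and let $w$ be a function of the scaled inventory. All our strategies are built from the rule
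\begin{equation}\label{eq:rule}
x^b=1-\frac{\chi}{\hat m^b},\qquad x^a=1+\frac{\chi}{\hat m^a},\qquad \chi:=(-\chi_0)\vee\big(\eps w'(y)\wedge\chi_0\big).
\end{equation}
If $\hat m^\circ=m^\circ$, these are, to first order in $\chi$, the best quotes of a dealer who values the contract at $r-\chi$. We call $\chi$ the skew.

Set $\hat\ell^\circ(x):=\frac12\hat m^\circ(x-1)^2$ for $x>0$ and $\hat\ell^\circ(0):=1$. The next result bounds the cost of enforcing an inventory limit in the presence of informed orders.

\begin{proposition}\label{prop:rule}
Let $b\ge0$, $0<K<\kappa$, $x_1\in(0,1)$, and
\[
E'>E:=\cE\big(2\gamma\Delta^3\hat m,\tfrac12\Delta^2b^2;\kappa,K\big).
\]
Let $\psi$ be the corresponding ground state with $\max\psi=1$. There are $\theta>0$ and $0<\chi_0\le x_1\min\{\hat m^b,\hat m^a\}$ such that the following holds for all large $n$. Define
\[
w(y):=2\Delta\hat m\,\frac{1+2\theta}{\theta}\,\psi(\sqrt\gamma\,y)^{-\theta},
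\]
and let $Q_n$ be the largest multiple of $\Delta$ with $\eps Q_n\le\sqrt{K/\gamma}-\eps^{2/(2+\theta)}$. Use \eqref{eq:rule} for $|q|<Q_n$, and use $(x^b,x^a)=(0,1)$ at $q=Q_n$ and $(x^b,x^a)=(1,0)$ at $q=-Q_n$. Then, for $|q|\le Q_n$ and $y=\eps q$,
\begin{equation}\label{eq:cell}
\sum_{\circ}\bigg[\Delta\hat\ell^\circ(x^\circ)+x^\circ\Big(w(y\pm\eps\Delta)-w(y)+\frac{\eps^2\Delta^2b^2}{4(\kappa-\gamma y^2)}\Big)\bigg]\le\eps^2E'.
\end{equation}
\end{proposition}

The proof is given in Appendix~\ref{app:rule}.

\subsection{Existence and Uniqueness for the Limit Equation}

\begin{theorem}\label{thm:pde}
Under Assumption~\ref{ass}, for each $i\in\{1,2,3\}$, equation \eqref{eq:limit} has a unique nonnegative viscosity solution $u_i\in C(\oD)$. On $D$,
\[
0<\pi u_1=u_2\le u_3\le C\sqrt{(T-t)\,p(1-p)}.
\]
\end{theorem}

The proof is given in Appendix~\ref{app:pde}.

\subsection{The Minimax Theorem}

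\begin{theorem}[Minimax Theorem]\label{thm:main}
Under Assumption~\ref{ass}, for each $i\in\{1,2,3\}$ and $p_0\in(0,1)$,
\[
\lim_{n\to\infty}\frac{R^n_i}{\sqrt n}=u_i(0,p_0).
\]
In particular, the limit does not depend on $\gamma_T$, and $R^n_2/R^n_1\to\pi$. More precisely, for every $\eta>0$ and all large $n$, the following statements hold.
\begin{enumerate}[(a)]
\item There is a strategy $\xi$ such that
\[
R^n(\xi,M)\le\sqrt n\,\big(u_i(0,p_0)+\eta\big)\qquad\text{for all }M\in\M_i(\xi).
\]
For $i\in\{2,3\}$, it switches among finitely many rules from Proposition~\ref{prop:rule}, unwinds its position before each switch, and satisfies $|q_t|\le C_\eta n^{1/4}$. For $i=1$, it switches among finitely many rules \eqref{eq:rule} with quadratic $w$.
\item There is a rule that specifies the drift and the jumps of the price in terms of past prices, past fills, and current quotes, with the following property. For every strategy $\xi$, it generates a market $M\in\M_i(\xi)$ with
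\[
R^n(\xi,M)\ge\sqrt n\,\big(u_i(0,p_0)-\eta\big).
\]
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:main}. Both parts divide time into epochs, which end when $(t,p_t)$ leaves a small box. Within an epoch, the coefficients are almost constant. In part (a), for $i\in\{2,3\}$, the market maker closes the position after each exit, which takes $O(n^{1/4})$ fills. The price may move arbitrarily in the meantime. We charge these moves to the epoch that has just ended, and the global curvature $K$ is exactly what pays for them.

\begin{remark}
The theorem also quantifies the value of knowing a diffusion model. Take the logistic model of \citet{FN}, with latent volatility bounded and bounded away from zero. Then $d[p]_t\ge c\,\omega(p_t)^2dt$, the drift of $r_t$ is bounded, and $\sup_t\E[\omega(p_t)^{-2}]<\infty$. Completing squares in \eqref{eq:identity} gives $R^n\ge-C'$ for every strategy, with $C'$ depending on the model but not on $n$. The strategy in (a), which does not use this model, is therefore within $O(\sqrt n)$ of the model's optimal value, which is of order $n$.
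\end{remark}

\section{Analysis of the Minimax Value and Quotes}\label{sec:explicit}

\subsection{Explicit Solutions}
Recall that $\mathcal I(p)$ is the standard normal density at its $p$-quantile.

\begin{theorem}\label{thm:explicit}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[(a)]
\item Suppose that $A(t,p)=A_0(t)\,\omega(p)^\nu$ for some $\nu\in[0,1]$. Then
\[
u_1(t,p)=\bigg(\frac{\omega(p)^{1+\nu}}{1+\nu}\int_t^TA_0(s)\,ds\bigg)^{1/2},\qquad u_2=\pi u_1.
\]
\item Suppose that $A$ and $S$ are positive constants. Then $u_3(t,p)=\sqrt{T-t}\;g(p)$, where $g\in C^2((0,1))$ is a concave function of $\omega(p)$ that vanishes at $p=0$ and $p=1$ and solves
\[
g(p)=2\,\cE\Big(A,S;-\frac{g''(p)}2,\frac{g'(p)}{1-2p}\Big)\qquad\text{for }p\ne\tfrac12.
\]
Moreover,
\begin{equation}\label{eq:bounds}
\max\Big\{\pi\sqrt{A\,\omega(p)},\ 2\sqrt S\,\mathcal I(p)\Big\}\le g(p)\le\pi\sqrt{A\,\omega(p)}+2\sqrt S\,\mathcal I(p).
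\end{equation}
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:explicit}.

Since $A$ is proportional to $\gamma$, the bounds \eqref{eq:bounds} show that $g\to2\sqrt S\,\mathcal I$ as $\gamma\to0$. This is the Mertens--Zamir cost of adverse selection for a risk-neutral dealer. For fixed $\gamma$, on the other hand, $\mathcal I(p)/\sqrt{\omega(p)}\to0$ as $p$ approaches $0$ or $1$, so that $u_3/u_2\to1$. With constant coefficients, the worst-case cost of quoting a long shot is therefore due almost entirely to timed news.

\subsection{Inventory Limit and Skew}

\begin{example}\label{ex}
Let $\lambda,k>0$, $r_0\in(0,\frac12)$, and $r:=r_0+(1-2r_0)p$. Set
\[
\Lambda^b:=\lambda\Big(\frac{(1+kr)\,\xi}{kr^2}\Big)^{kr},\qquad
\Lambda^a:=\lambda\Big(\frac{(1+k(1-r))(1-\xi)}{k(1-r)^2}\Big)^{k(1-r)}.
\]
The balanced rate is $\lambda$ and the clearing price is $r$. Moreover, $\partial_{xx}\ell^b=k^{-1}x^{1/(kr)-1}$, and the same formula holds for the ask with $1-r$ in place of $r$. Hence Assumption~\ref{ass} holds, $m^b=m^a=1/k$, and
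\[
A=\gamma\Delta^3\lambda/k,\qquad S=\tfrac12\Delta^2\lambda(1-2r_0)^2.
\]
By Theorems~\ref{thm:main} and~\ref{thm:explicit},
\[
R^n_2\sim\pi R_1^n\sim\pi\sqrt{\gamma\Delta^3\lambda nT\,p_0(1-p_0)/k}.
\]
If $\gamma_T\le\gamma$, a single rule from Proposition~\ref{prop:rule} attains $R_2^n$ within $\eta\sqrt n$; see the end of Appendix~\ref{app:upper}. Up to the regularizations in that proposition, its inventory limit and skew are
\[
Q=\bigg(\frac{\pi^2\Delta^3\lambda nT}{4\gamma k\,p_0(1-p_0)}\bigg)^{1/4},\qquad
\chi(q)=\frac{\pi\Delta}{2kQ}\tan\frac{\pi q}{2Q}.
\]
\end{example}

The tangent is the drift of a Brownian motion conditioned to stay in an interval, cf.\ \citet{Knight}. The factor $\pi$ has a simple explanation. Against an exogenous price, it suffices to control the second moment of the inventory. Against timed news, one must control its range. The least Fisher information of a density is $1$ under the constraint of unit second moment, and $\pi^2$ under the constraint of support in $[-1,1]$. The value scales like the square root of this quantity.

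For the solutions in Theorem~\ref{thm:explicit}, the infimum defining $K[u_i]$ is attained at $p'=1-p$ whenever $p\neq\frac12$. In the limit equation, the most damaging news thus exchanges the favorite and the long shot. Mirror jumps of this kind are those of the parabolic Az\'ema martingale, cf.\ \citet{Emery}.

\section{Conclusion}\label{sec:conclusion}
Binary settlement makes it possible to solve the market making problem without a price model. For known regular intensities and quadratic penalties, we found the sharp $\sqrt n$ term of the worst-case shortfall for exogenous prices, for timed news, and for informed order flow. In the last two cases, the solution also determines the inventory limit. We have not obtained a rate of convergence in Theorem~\ref{thm:main}, and we have not treated uncertainty about the intensities.

\appendix

\section{Auxiliary Results}

\begin{lemma}\label{lem:F}
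For $z,z'\in D$ and $0<K\le\kappa$, the following statements hold.
\begin{enumerate}[(i)]
\item $F_i(z,\cdot,\cdot)$ is nonincreasing and homogeneous of degree $-1$.
\item $A(z)/(4K)\le F_i(z,\kappa,K)\le C/K$.
\item $F_i(z',\kappa,K)\le\Big(1+\dfrac{|A(z')-A(z)|+|S(z')-S(z)|}{A(z)}\Big)F_i(z,\kappa,K)$.
\end{enumerate}
Moreover, $F_i\colon D\times\{K\le\kappa\}\to(0,\infty]$ is continuous, and $\G_i[\varphi](z)$ is jointly continuous in $(\varphi,z)\in C^2(\oD)\times D$.
\end{lemma}

\begin{proof}
Increasing $K$ enlarges the interval, and increasing $\kappa$ lowers the potential. Homogeneity follows by rescaling $s$. Since $-(K-s^2)''=2$, we have the Hardy inequality
\[
\int\frac{\psi^2}{\kappa-s^2}\,ds\le\int\frac{\psi^2}{K-s^2}\,ds\le\frac12\int\psi'^2\,ds\qquad\text{for }\psi\in H^1_0(-\sqrt K,\sqrt K).
\]
As $A$ and $S$ are bounded, this gives (ii) and (iii). Continuity of $F_i$ follows from (i) and (iii) where $K>0$, and from (ii) where $K=0$. The last claim follows from
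\[
K[\varphi](t,p)=\min_{p'\in[0,1]}\Big(-\int_0^1(1-s)\,\partial_{pp}\varphi\big(t,p+s(p'-p)\big)\,ds\Big).\qedhere
\]
\end{proof}

Let $\varphi_1,\varphi_2\in C^{1,2}(D)\cap C(\oD)$. If $\varphi_1-\varphi_2$ attains its maximum over $\oD$ at $z\in D$, then both curvatures of $\varphi_1$ at $z$ are at least those of $\varphi_2$. Also, $\partial_t\varphi_1(z)\le\partial_t\varphi_2(z)$, including when $t=0$. Hence
\begin{equation}\label{eq:elliptic}
\G_i[\varphi_1](z)\le\G_i[\varphi_2](z).
\end{equation}
In particular, classical sub- and supersolutions are viscosity sub- and supersolutions.

For $\hat z=(\hat t,\hat p)$, let $B_\rho(\hat z):=\{(t,p)\in\oD:|t-\hat t|\le\rho^2,\ |p-\hat p|\le\rho\}$. The next lemma turns a bound on the global curvature at one point into uniform concavity on the whole price interval.

\begin{lemma}\label{lem:flat}
Let $\varphi\in C^\infty(\oD)$ and $\hat z\in D$ satisfy $\G_i[\varphi](\hat z)<0$. There are $0<K<\kappa$, $a>F_i(\hat z,\kappa,K)$, $c>0$, and $\Psi\in C^2(\oD)$ with $\Psi(\hat z)=\varphi(\hat z)$ such that, for all small $\rho$,
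\begin{enumerate}[(i)]
\item $\Psi-\varphi\ge c\big((p-\hat p)^2+t-\hat t\big)$ on $\oD$,
\item $\kappa[\Psi](t,p)\ge K$ for $|t-\hat t|\le\rho^2$ and all $p\in[0,1]$,
\item $\kappa[\Psi]\ge\kappa$ and $\partial_t\Psi\le-a$ on $B_\rho(\hat z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\kappa_0:=\kappa[\varphi](\hat z)$ and $K_0:=K[\varphi](\hat z)$, so that $0<K_0\le\kappa_0$. For small $\theta>0$, the numbers $K:=(1-3\theta)K_0$ and $\kappa:=(1-2\theta)\kappa_0$ satisfy $F_i(\hat z,\kappa,K)<a<-\partial_t\varphi(\hat z)$ for some $a$. Take a continuous function $k$ on $[0,1]$ with $(1-\theta)K_0\le k\le(1-\theta)\kappa_0=k(\hat p)$, and set
\[
f(p):=\varphi(\hat z)+\partial_p\varphi(\hat z)(p-\hat p)-2\int_{\hat p}^p(p-s)k(s)\,ds-\varphi(\hat t,p).
\]
On a neighborhood of $\hat p$ that does not depend on $k$, Taylor's formula gives $f(p)\ge\frac12\theta K_0(p-\hat p)^2$. On all of $[0,1]$, the definition of $K_0$ gives
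\[
f(p)\ge\theta K_0(p-\hat p)^2-2\int_0^1\big(k(s)-(1-\theta)K_0\big)\,ds.
\]
We choose $k$ with the last integral so small that $f(p)\ge\frac12\theta K_0(p-\hat p)^2$ everywhere. Let $\Psi:=\varphi+f+c(t-\hat t)$ with $c>0$ small. Then (i) holds. Since $\kappa[\Psi](\hat t,\cdot)=k>K$, $k(\hat p)>\kappa$, and $\partial_t\Psi(\hat z)<-a$, statements (ii) and (iii) follow by continuity.
\end{proof}

\begin{lemma}\label{lem:example}
Let $\nu>0$, let $k$ be smooth and positive on $[0,T]$, and let $a$ be bounded, continuous, and positive on $[0,T]\times(0,1)$. Then Assumption~\ref{ass} holds for
\[
\Lambda^b=a(t,p)\Big(\frac{2\xi}{\xi+p}\Big)^\nu e^{-k(t)(p-\xi)},\qquad
\Lambda^a=a(t,p)\Big(\frac{2(1-\xi)}{2-\xi-p}\Big)^\nu e^{-k(t)(\xi-p)}.
\]
\end{lemma}

\begin{proof}
Both functions are log-concave in $\xi$, and the rest of (A1) is immediate. The factor $a$ multiplies $\lambda$ and does not affect $r$ or $\ell^\circ$, so we may take $a=1$. By the implicit function theorem, $\lambda$, $r$, and, near $x=1$, $\ell^\circ$ are smooth for $p\in(0,1)$. By compactness and symmetry, it suffices to extend them smoothly to $p=0$.

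With $\xi=ps$, the bid intensity becomes $(2s/(1+s))^\nu e^{-kp(1-s)}$. Hence $\Xi^b(l)=p\,s(t,p,l)$, where $s$ is smooth up to $p=0$ for $l\in(0,1)$. The function $\Xi^a$ is also smooth up to $p=0$ for such $l$. At $p=0$, the function $l(\Xi^a-\Xi^b)=l\,\Xi^a$ vanishes at $l=0$ and $l=1$ and has negative second derivative. Its maximizer is thus a nondegenerate critical point in $(0,1)$, and the implicit function theorem applies again.
\end{proof}

\section{Proof of Proposition~\ref{prop:rule}}\label{app:rule}

\begin{proof}[Proof of Proposition~\ref{prop:rule}]
Let $L:=\sqrt{K/\gamma}$ and $V(y):=\Delta^2b^2/(2(\kappa-\gamma y^2))$. We regard $\psi$ as a function of $y\in[-L,L]$, so that $-2\Delta^3\hat m\,\psi''+V\psi=E\psi$. Using $\psi^{-\theta}\ge1$, we compute
\[
\Delta^2w''-\frac{\Delta}{2\hat m}w'^2\le(1+2\theta)\,\psi^{-\theta}\Big[E-V-2\theta\Delta^3\hat m\,\frac{\psi'^2}{\psi^2}\Big].
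\]
Let $\theta\downarrow0$. On $\{\psi\ge\theta\}$, the factor in front of the bracket tends to $1$ uniformly. On $\{\psi<\theta\}$, we have $|\psi'|\ge c$, so the right-hand side is at most $-V$ for small $\theta$. We can therefore fix $\theta$ such that
\[
\sup_{|y|<L}\Big(\Delta^2w''-\frac{\Delta}{2\hat m}w'^2+V\Big)<E'.
\]
As $s:=L-|y|\to0$, we have $|w'|\asymp s^{-1-\theta}$, $w''\asymp s^{-2-\theta}$, and $|w'''|\le Cs^{-3-\theta}$. In particular, $w''=o(w'^2)$. Hence there are $\eta>0$ and $E''<E'$ with
\begin{equation}\label{eq:riccati}
\Delta^2w''+2\eta\Delta^2|w''|-\frac{\Delta}{2\hat m}w'^2+(1+\eta)V\le E''\qquad\text{on }(-L,L).
\end{equation}
Let $\chi_0:=\min\{\eta,x_1\}\min\{\hat m^b,\hat m^a\}$, so that $|x^\circ-1|\le\eta$ for $|q|<Q_n$.

For $|q|\le Q_n$, we have $s\ge\eps^{2/(2+\theta)}$, and thus $\eps/s\to0$ uniformly. With $\zeta:=\eps w'(y)$, we obtain, uniformly in $q$,
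\begin{gather*}
w(y\pm\eps\Delta)-w(y)=\pm\Delta\zeta+\tfrac12\eps^2\Delta^2w''(y)+o(\eps^2)\big(1+|w''(y)|\big),\\
\eps^2|w''(y)|=o(1)\,(\eps+|\zeta|).
\end{gather*}
For $|q|<Q_n$, the losses and the first-order terms in \eqref{eq:cell} add up to
\[
\frac{\Delta\chi^2}{2\hat m}-\frac{\Delta\chi\zeta}{\hat m}\le-\frac{\Delta\chi\zeta}{2\hat m}.
\]
If $|\zeta|\le\chi_0$, then $\chi=\zeta$, and \eqref{eq:cell} follows from \eqref{eq:riccati}. If $|\zeta|>\chi_0$, the left-hand side of \eqref{eq:cell} is at most $-\Delta\chi_0|\zeta|/(2\hat m)+o(1)|\zeta|<0$.

Finally, at $q=\pm Q_n$, the number $\zeta$ has the sign of $q$, and $|\zeta|\asymp\eps^{-\theta/(2+\theta)}\to\infty$. The left-hand side of \eqref{eq:cell} is then at most $\Delta-\Delta|\zeta|+o(1)|\zeta|<0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:pde}}\label{app:pde}

We fix $i$ and omit it from the notation.

\subsection{Comparison Principle}

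\begin{lemma}\label{lem:comparison}
Let $u$ be a subsolution with $u\le0$ on $\partial^*D$, and let $v\ge0$ be a supersolution. Then $u\le v$.
\end{lemma}

\begin{proof}
Suppose not. Then there are $z_*=(t_*,p_*)\in D$ and $\theta,\delta>0$ with $u(z_*)-(1+\theta)v(z_*)\ge2\delta$. The set $Z:=\{u\ge\delta\}$ is a compact subset of $D$.

\emph{Step 1: Regularization.} For $\eta>0$, let $\Theta(t,p):=(t,p_*+(p-p_*)/(1+\eta))$, and define $\tilde v:=(1+\theta)\,v\circ\Theta$ on $\tilde D:=\Theta^{-1}(\oD)=[0,T]\times\tilde I$. Choose a compact interval $I$ with $[0,1]\subset\operatorname{int}I$ and $I\subset\operatorname{int}\tilde I$. For $\alpha>0$ and $z\in\R^2$, set
\[
U(z):=\max_{z'\in\oD}\Big(u(z')-\frac{|z-z'|^2}\alpha\Big),\qquad
V(z):=\min_{z''\in\tilde D}\Big(\tilde v(z'')+\frac{|z-z''|^2}\alpha\Big).
\]
We take first $\eta$ and then $\alpha$ small. The functions $U+|z|^2/\alpha$ and $-V+|z|^2/\alpha$ are convex. By Alexandrov's theorem \citep[Theorem A.2]{CIL}, $U$ and $V$ have second-order Taylor expansions almost everywhere.

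The function $H:=U-V$ tends to $-\infty$ quadratically, so $H(z)-e\cdot z$ has a maximizer $z_e$ for every $e\in\R^2$. By semiconvexity,
\[
-\frac2\alpha|z-z_e|^2\le H(z)-H(z_e)-e\cdot(z-z_e)\le0\qquad\text{for all }z.
\]
Comparing these inequalities for two slopes gives $|e-e'|\le\frac4\alpha|z_e-z_{e'}|$. Lipschitz maps preserve null sets. Hence there are arbitrarily small $e$ such that both $U$ and $V$ have second-order expansions at $\bar z:=z_e$. (This is Jensen's argument.) For small $e$, we have $H(\bar z)\ge\delta$.

Let $z'$ and $z''$ be optimizers in the definitions of $U(\bar z)$ and $V(\bar z)$. Since $v\ge0$, we have $z'\in Z$ and $|z'-\bar z|+|z''-\bar z|\le C\sqrt\alpha$. Consequently, $\Theta z''$ lies within $C(\eta+\sqrt\alpha)$ of $z'$, and thus in $D$.

\emph{Step 2: The two inequalities.} Let $\kappa_U,K_U$ and $\kappa_V,K_V$ be the curvatures of $U$ and $V$ at $\bar z$, with the infimum taken over $p'\in I$. Since $\bar z$ is a global maximizer,
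\[
K_V\le K_U,\qquad K_V\le\kappa_V\le\kappa_U\le1/\alpha,\qquad\partial_tU(\bar z)-\partial_tV(\bar z)\le|e|.
\]
For every $\zeta>0$, there is a smooth $\varphi$ with $U\le\varphi\le U+\zeta|z-\bar z|^2$ on any given compact set. Indeed, one uses the Taylor polynomial plus $\frac\zeta2|z-\bar z|^2$ near $\bar z$ and a uniform smooth approximation from above elsewhere, and joins them by a partition of unity. The function $\varphi(\cdot+\bar z-z')+|\bar z-z'|^2/\alpha$ touches $u$ from above at $z'$. The corresponding translate of $[0,1]$ is contained in $I$, so the curvatures of this test function are at least $\kappa_U-\zeta$ and $K_U-\zeta$. Letting $\zeta\downarrow0$ and using monotonicity, we obtain
\[
\partial_tU(\bar z)+F(z',\kappa_V,K_V)\ge0.
\]
In the same way, we approximate $V$ from below and touch $\tilde v$ from below at $z''$. The corresponding translate of $\tilde I$ contains $I$, so the curvatures of this test function, computed over $\tilde I$, are at most $\kappa_V+\zeta$ and $K_V+\zeta$. Undoing the dilation and using homogeneity gives
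\[
\partial_tV(\bar z)+\frac{(1+\theta)^2}{(1+\eta)^2}\,F(\Theta z'',\kappa_V,K_V)\le0.
\]
In particular, $K_V>0$.

\emph{Step 3: Conclusion.} By Lemma~\ref{lem:F}(iii), the second term in the last display is at least $(1+\theta)F(z',\kappa_V,K_V)$ for small $\eta$ and $\alpha$. Subtracting the two inequalities yields
\[
|e|\ge\theta F(z',\kappa_V,K_V)\ge\tfrac14\theta\alpha\min_ZA.
\]
This is false for small $e$.
\end{proof}

\subsection{Existence and Approximation}
Let $\mathcal U$ be the set of all $v\in C(\oD)$ that are positive on $\partial^*D$ and are touched from above, at every $z\in D$, by some $\varphi$ with $\G[\varphi](z)<0$. Let $\mathcal L$ be the set of all $v\in C(\oD)$ that are negative on $\partial^*D$ and are touched from below, at every $z\in D$, by some $\varphi$ with $\G[\varphi](z)>0$. The set $\mathcal U$ is closed under finite minima, and $\mathcal L$ under finite maxima.

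Each $v\in\mathcal U$ has a negative upper right Dini derivative in $t$ at every point of $D$. It is therefore nonincreasing in $t$ and positive on $\oD$. Along with Theorem~\ref{thm:pde}, we prove that
\begin{equation}\label{eq:perron}
u_i=\inf\mathcal U=\sup\mathcal L.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:pde} and of \eqref{eq:perron}]
Let $u^+:=\inf\mathcal U$ and $u^-:=\sup\mathcal L$. Negative constants belong to $\mathcal L$. By Lemma~\ref{lem:F}(ii), there is $C_0$ such that $\eta+C_0(T-t)/K+K\omega(p)$ belongs to $\mathcal U$ for all $\eta,K>0$. If $v_1\in\mathcal L$ and $v_2\in\mathcal U$, then a positive maximum of $v_1-v_2$ would be attained in $D$, and the two test functions at that point would contradict \eqref{eq:elliptic}. Hence
\[
0\le u^-\le u^+\le2\sqrt{C_0(T-t)\,\omega(p)}.
\]

The function $u^+$ is upper semicontinuous. Suppose that $\varphi$ touches it from above at $z\in D$ with $\G[\varphi](z)<0$. After adding a small multiple of $|\cdot-z|^4$, we may assume that $\varphi>u^+$ away from $z$. By Lemma~\ref{lem:F}, $\G[\varphi]<0$ on a relatively open neighborhood $O\subset D$ of $z$. By compactness and closure under minima, there are $v\in\mathcal U$ and $\delta>0$ with $v<\varphi-\delta$ on $\oD\setminus O$. Then $\min\{v,\varphi-\delta\}$ belongs to $\mathcal U$ and is smaller than $u^+$ at $z$, which is impossible. Thus $u^+$ is a subsolution. The symmetric argument shows that $u^-$ is a supersolution.

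Lemma~\ref{lem:comparison} now gives $u^+\le u^-$. Hence $u^+=u^-$ is a continuous viscosity solution, and the same lemma gives uniqueness. If the solution vanished at a point of $D$, then $\varphi=0$ would touch it from below there, although $\G[0]=+\infty$. By homogeneity, $\G_2[\pi\varphi]=\pi\G_1[\varphi]$, so $u_2=\pi u_1$. Finally, $F_2\le F_3$ and Lemma~\ref{lem:comparison} imply $u_2\le u_3$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By \eqref{eq:perron}, it suffices to prove two statements. For each $v\in\mathcal U$, some strategy guarantees $R^n\le\sqrt n\,v(0,p_0)+Cn^{1/4}$. For each $v\in\mathcal L$, some price rule enforces $R^n\ge\sqrt n\,v(0,p_0)-Cn^{1/4}$. In this appendix, constants may depend on $v$, and all $o(\cdot)$ terms are deterministic and uniform over strategies and markets.

Both constructions follow one scheme. To each $\hat z=(\hat t,\hat p)\in\oD$, we attach a relatively open neighborhood $O(\hat z)$, independent of $n$, and a rule for one epoch. We then fix a finite subcover of $\oD$. An epoch starting at time $\tau$ follows the rule of the first set in this subcover that contains $(\tau,p_\tau)$.

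If $\hat z\in\partial^*D$, the epoch is called \emph{final} and lasts until $T$. If $\hat z\in D$, the epoch is called \emph{regular}. In this case, we choose $\rho$ such that $B:=B_\rho(\hat z)\subset D$, take $O(\hat z)\subset B_{\rho/2}(\hat z)$, and set
\[
\sigma:=\inf\{t\ge\tau:|p_t-\hat p|>\rho\}\wedge(\hat t+\rho^2).
\]
Then $\sigma<T$ and
\begin{equation}\label{eq:exit}
(p_\sigma-\hat p)^2+\sigma-\hat t\ge\rho^2/2.
\end{equation}
Moreover, $|p_\sigma-p_\tau|\ge\rho/2$ or $\sigma-\tau\ge\rho^2/2$. A c\`adl\`ag path therefore has only finitely many epochs.

\subsection{Upper Bound for Timed News and Informed Order Flow}\label{app:upper}
Let $i\in\{2,3\}$ and $v\in\mathcal U$. Every epoch starts with zero inventory.

\emph{Step 1: The rule for a regular epoch.} Let $\varphi$ touch $v$ from above at $\hat z\in D$ with $\G_i[\varphi](\hat z)<0$, and take $K,\kappa,a,c,\Psi$ from Lemma~\ref{lem:flat}. Choose $\hat\lambda>\lambda(\hat z)$ and $\hat m^\circ>m^\circ(\hat z)$. Choose $b>|\partial_pr(\hat z)|$ if $i=3$, and $b=0$ if $i=2$. If these constants are close enough to their lower bounds, then
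\[
E':=a/\hat\lambda>\cE\big(2\gamma\Delta^3\hat m,\tfrac12\Delta^2b^2;\kappa,K\big).
\]
Take $\rho$ and $x_1\le x_0$ so small that, on $B$, we have $\lambda\le\hat\lambda$, $\ell^\circ\le\hat\ell^\circ$ for $|x-1|\le x_1$, and, if $i=3$, $|\partial_pr|\le b$. Take $O(\hat z)$ so small that $\Psi<v+c\rho^2/4$ on it.

On $(\tau,\sigma]$, the market maker uses the rule of Proposition~\ref{prop:rule}. After $\sigma$, the market maker uses $x^\circ=1$ on the side that reduces the position and withdraws the other quote. The epoch ends at $\tau':=\inf\{t\ge\sigma:q_t=0\}\wedge T$. Throughout the epoch, $\gamma y_t^2\le K$.

\emph{Step 2: The cost before $\sigma$.} Jumps before $\sigma$ have both endpoints in $B$. For the jump at $\sigma$, we use Lemma~\ref{lem:flat}(ii). By It\^o's formula, up to a martingale increment, $\Psi(\sigma,p_\sigma)-\Psi(\tau,p_\tau)$ is at most
\[
-a(\sigma-\tau)-\kappa\big([p]_{\sigma-}-[p]_\tau\big)-K(\delta p_\sigma)^2.
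\]
We multiply by $\sqrt n$ and add the last two terms of $\Gamma$. Since $\gamma y^2\le K<\kappa$, price moves that do not occur at fills give a nonpositive contribution. A fill at a time $t<\sigma$ contributes at most
\[
\Delta b\,|\delta p_t|-\sqrt n\,(\kappa-\gamma y_{t-}^2)(\delta p_t)^2\le\frac{\eps^2\Delta^2b^2}{4(\kappa-\gamma y_{t-}^2)}.
\]
For $i=2$, this holds because $\delta p_t=0$. A fill at $\sigma$ contributes at most $\Delta$.

We now add the first term of $\Gamma$ and the increment of $w(y_t)$, and we replace the sums over fills by their compensators. By \eqref{eq:cell}, the resulting rate is at most $n\lambda\eps^2E'\le a\sqrt n$, which is cancelled by the time derivative. Since $w\ge0$,
\begin{equation}\label{eq:active}
\E\big[\Gamma_\sigma-\Gamma_\tau+\sqrt n\,\Psi(\sigma,p_\sigma)\,\big|\,\F_\tau\big]\le\sqrt n\,\Psi(\tau,p_\tau)+w(0)+\Delta.
\end{equation}

\emph{Step 3: The cost of unwinding.} There are at most $Q_n/\Delta$ fills in $(\sigma,\tau']$. Each contributes at most $\Delta$ to the second term of $\Gamma$. The first term grows at a rate of at most $n\Delta\lambda$, which is $\Delta$ times the fill intensity. These two terms thus cost at most $2Q_n$ in conditional expectation. The third term is at most $K\sqrt n\,([p]_{\tau'}-[p]_\sigma)$. By Lemma~\ref{lem:flat}(ii), the function $p\mapsto\Psi(\sigma,p)+Kp^2$ is concave on $[0,1]$. Jensen's inequality therefore gives
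\begin{equation}\label{eq:unwind}
\E\big[\Gamma_{\tau'}-\Gamma_\sigma+\sqrt n\,\Psi(\sigma,p_{\tau'})\,\big|\,\F_\sigma\big]\le\sqrt n\,\Psi(\sigma,p_\sigma)+Cn^{1/4}.
\end{equation}

Next, we claim that
\begin{equation}\label{eq:settle}
\E\big[\Pi\,\mathbf 1_{\{\tau'=T\}}\,\big|\,\F_\sigma\big]=o(\sqrt n).
\end{equation}
Fix $\zeta>0$, and let $G$ be the event that $\omega(p_t)<\zeta$ for some $t\in[\sigma,T]$. Since $\omega(p_t)$ is a supermartingale, $\E[\omega(p_T)\mathbf 1_G\mid\F_\sigma]\le\zeta$. On $G^c\cap\{\tau'=T\}$, the integrated fill intensity over $(\sigma,\tau']$ is at least $c_\zeta n$, because $T-\sigma\ge T-\hat t-\rho^2>0$. The conditional mean of this integrated intensity is at most $Q_n/\Delta$. By Markov's inequality, the event $G^c\cap\{\tau'=T\}$ has conditional probability at most $C_\zeta n^{-3/4}$. Since $q_T^2\le C\sqrt n$ and $\zeta$ is arbitrary, \eqref{eq:settle} follows.

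\emph{Step 4: One regular epoch.} Since $v$ is nonincreasing in time, $\varphi(\sigma,p_{\tau'})\ge v(\tau',p_{\tau'})$. Lemma~\ref{lem:flat}(i), Jensen's inequality, and \eqref{eq:exit} yield
\[
\E[\Psi(\sigma,p_{\tau'})\mid\F_\sigma]\ge\E[v(\tau',p_{\tau'})\mid\F_\sigma]+c\rho^2/2.
\]
On the other hand, $\Psi(\tau,p_\tau)<v(\tau,p_\tau)+c\rho^2/4$. The remaining margin $\sqrt n\,c\rho^2/4$ absorbs the errors in \eqref{eq:active}--\eqref{eq:settle}. Using $v\ge0$, we obtain, for large $n$,
\begin{equation}\label{eq:epoch}
\E\big[\Gamma_{\tau'}-\Gamma_\tau+\Pi\,\mathbf 1_{\{\tau'=T\}}+\sqrt n\,v(\tau',p_{\tau'})\mathbf 1_{\{\tau'<T\}}\,\big|\,\F_\tau\big]\le\sqrt n\,v(\tau,p_\tau).
\end{equation}

\emph{Step 5: Final epochs.} Let $\hat z\in\partial^*D$. We apply Proposition~\ref{prop:rule} with $\kappa=2K$, with $x_1=x_0$, and with global upper bounds $\hat\lambda$, $\hat m^\circ$, and $b$ for $\lambda$, $\partial_{xx}\ell^\circ$, and $|\partial_pr|$. By homogeneity, we may take $a=\hat\lambda E'=C_1/K$, where $C_1$ does not depend on $K$. Set
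\[
\Psi(t,p):=\frac{C_1}K(T-t)+\max\{2,\gamma_T/\gamma\}\,K\,\omega(p).
\]
One of the two terms vanishes at $\hat z$, and $v(\hat z)>0$. We can thus choose $K$, and then $O(\hat z)$, such that $\Psi\le v-c$ on $O(\hat z)$. Step 2 applies up to time $T$, and $\Pi\le\sqrt n\,\Psi(T,p_T)$. Hence \eqref{eq:epoch} holds with $\tau'=T$ for large $n$.

\emph{Step 6: Summation.} There are only finitely many rules, so \eqref{eq:epoch} holds for all epochs once $n$ is large. Summing over the epochs and using dominated convergence, we obtain $\E[\Gamma_T+\Pi]\le\sqrt n\,v(0,p_0)$. By (A2) and It\^o's formula, $r_t$ is the sum of a martingale and a process whose variation is bounded by $C(dt+d[p]_t)$. Since $|q|\le Cn^{1/4}$ and $\E[p]_T\le\frac14$, the last expectation in \eqref{eq:identity} is $O(n^{1/4})$. This proves part (a) for $i\in\{2,3\}$.

For the claim in Example~\ref{ex}, apply Step 2 on $[0,T]$ with $b=0$, $K=\frac\pi2\sqrt{AT/\omega(p_0)}$, and $\Psi=a(T-t)+\kappa\,\omega(p)$. Here $\hat m^\circ$, $\kappa$, and $a$ can be taken arbitrarily close to $1/k$, $K$, and $\pi^2A/(4K)$, respectively. If $\gamma_T\le\gamma$, then $\Pi\le\sqrt n\,\Psi(T,p_T)$, and $\Psi(0,p_0)$ is arbitrarily close to $\pi\sqrt{AT\omega(p_0)}$.

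\subsection{Upper Bound for Exogenous Prices}
Let $i=1$ and $v\in\mathcal U$. We choose $K,a,\Psi,\hat\lambda,\hat m^\circ,x_1$, and the neighborhoods as in Steps 1 and 5, with the requirement on $a$ replaced by $a>\gamma\Delta^3\hat\lambda\hat m/(2K)$. We use \eqref{eq:rule} with $w(y)=\alpha y^2/2$ and $\chi_0=x_1\min\{\hat m^b,\hat m^a\}$. The constant $\alpha$ is chosen slightly larger than $\gamma\Delta\hat m/K$, so that
\begin{equation}\label{eq:alpha}
\frac{\Delta\hat m}\alpha<\frac K\gamma\qquad\text{and}\qquad\frac{\hat\lambda\Delta\alpha^2}{2\hat m}\cdot\frac K\gamma<a.
\end{equation}
Let $K_*$ be the smallest value of $K$ in the finite subcover. Instead of unwinding after $\sigma$, we use the same type of rule with the global bounds $\hat m^\circ$ of Step 5 and a slope $\alpha_*$ such that $\Delta\hat m/\alpha_*<K_*/\gamma$. This phase ends at the time $\tau'$ at which $\sqrt n\int_\sigma^t\lambda\,ds$ reaches a large constant $C_2$, or at $T$ if that comes first.

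All switching times depend only on the price. Given the price path, $q$ is therefore a birth and death chain with deterministic bounded rates. For each of our finitely many rules and large $n$, its generator maps $\cosh y$ to at most
\[
\sqrt n\,\lambda\big(C\cosh y-c\min\{|y|,\eps^{-1}\}\,|\sinh y|\big)\le\sqrt n\,\lambda\,(C'-\cosh y).
\]
Hence $\E[\cosh y_t\mid p]\le C$ for all $t$, and the truncation in \eqref{eq:rule} has a vanishing effect on second moments. Applying the generator to $y^2$, we find that $\mu_t:=\E[y_t^2\mid p]$ satisfies
\[
\dot\mu_t=\sqrt n\,\lambda\Big(2\Delta^2-\frac{2\Delta\alpha}{\hat m}\mu_t+o(1)\Big),
\]
where $\alpha$ and $\hat m$ belong to the current rule. Suppose that $\gamma\mu_\tau\le K_*$ at the start of an epoch. Then $\gamma\mu_t\le K$ throughout the epoch, by \eqref{eq:alpha} and the choice of $\alpha_*$. If $C_2$ is large, we also have $\gamma\mu_{\tau'}\le K_*$ whenever $\tau'<T$. Since $\mu_0=0$, these bounds hold in every epoch.

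We now replace $\Gamma$ and $\Pi$ by their conditional expectations given the price path. The second term of $\Gamma$ vanishes, and the third grows by at most $K\sqrt n\,d[p]_t$. The first grows at a rate of at most $\sqrt n\,\lambda\Delta\alpha^2\mu_t/(2\hat m)$. By \eqref{eq:alpha}, this rate is at most $a\sqrt n$ on $(\tau,\sigma]$ and in final epochs. Its integral over $(\sigma,\tau']$ is bounded by a constant. Moreover, $\E[\Pi\mid p]\le(\gamma_T/\gamma)K\sqrt n\,\omega(p_T)$.

These upper bounds are adapted to the filtration of the price. In that filtration, It\^o's formula and Lemma~\ref{lem:flat} show that they satisfy \eqref{eq:active} and \eqref{eq:unwind}. They also satisfy \eqref{eq:settle}, because $\tau'<T$ on $G^c$ for large $n$. Steps 4--6 now apply to them, with $\E[|q_{t-}|\mid p]\le Cn^{1/4}$ in place of the pathwise bound on $q$. This proves part (a) for $i=1$.

\subsection{Lower Bound}
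Let $i\in\{1,2,3\}$ and $v\in\mathcal L$. For $\hat z\in\partial^*D$, we take $O(\hat z):=\{v<0\}$. Regular epochs end at $\sigma$.

\emph{Step 1: Local data.} Let $\varphi$ touch $v$ from below at $\hat z\in D$ with $\G_i[\varphi](\hat z)>0$. For small $c>0$, the function $\Psi:=\varphi-c((p-\hat p)^2+t-\hat t)$ still satisfies $\G_i[\Psi](\hat z)>0$. By Lemma~\ref{lem:F}, there are $0<K<\kappa$ and $E\in\R$ with
\[
K>K[\Psi](\hat z),\qquad\kappa>\kappa[\Psi](\hat z),\qquad-\partial_t\Psi(\hat z)<E<F_i(\hat z,\kappa,K).
\]
If $K[\Psi](\hat z)\le0$, one simply takes $K$ small. Fix $p'\in(0,1)\setminus\{\hat p\}$ with $K[\Psi](\hat z;p')<K$.

We claim that there are a smooth function $w$ with compactly supported derivative, a bounded Borel function $\beta$ with compact support, and a bounded Borel function $J\ge0$ such that
\begin{equation}\label{eq:lowercell}
\lambda\Big(\Delta^2w''-\frac{\Delta}{2m}w'^2\Big)+2\lambda\big(\Delta\,\partial_pr\,\beta-(\kappa-\gamma y^2)\beta^2\big)+(\gamma y^2-K)\,J\ge E
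\end{equation}
for all $y\in\R$, with the coefficients evaluated at $\hat z$. Moreover, $\beta=0$ if $i\le2$, and $J$ is constant if $i=1$.

Let first $i\in\{2,3\}$. Choose $K<K''<K'<\kappa$ with $F_i(\hat z,\kappa,K')>E$, and let $\psi$ be the ground state for this eigenvalue. On $\{\gamma y^2\le K''\}$, set
\[
w:=-2\Delta m\log\psi(\sqrt\gamma\,y),\qquad\beta:=\frac{\Delta\,\partial_pr}{2(\kappa-\gamma y^2)}\,\mathbf 1_{\{i=3\}},\qquad J:=0.
\]
On this set, the left-hand side of \eqref{eq:lowercell} equals $F_i(\hat z,\kappa,K')$. Outside it, extend $w$ to a smooth function with compact support, set $\beta=0$, and let $J$ be a large constant. Then \eqref{eq:lowercell} holds there as well, since $\gamma y^2-K\ge K''-K>0$.

Let now $i=1$, and set $J:=A/(4K^2)$. The number $\alpha_0:=\gamma\Delta m/K$ satisfies $\lambda\Delta\alpha_0^2/(2m)=\gamma J$ and $\lambda\Delta^2\alpha_0-JK=A/(4K)>E$. Take $\alpha$ slightly smaller than $\alpha_0$. Let $w'$ be smooth and compactly supported, with $w'(y)=\alpha y$ on $[-L,L]$, and with $|w'(y)|\le\alpha|y|$ and $w''\ge-1$ everywhere. Then \eqref{eq:lowercell} holds on $[-L,L]$. Elsewhere, its left-hand side is at least $cL^2-C$ with $c,C$ independent of $L$, which suffices for large $L$. This proves the claim.

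\emph{Step 2: The price rule.} Take $\rho<|p'-\hat p|$. During a regular epoch, the price moves in three ways.
\begin{enumerate}[(P1)]
\item At a fill on side $\circ$, it jumps by $\mp\eps^2\vartheta^\circ\beta(y_{t-})$, where
\[
\vartheta^b:=\frac{2x^a}{x^a+x^b},\qquad\vartheta^a:=\frac{2x^b}{x^a+x^b},\qquad\frac00:=0.
\]
\item It jumps to $p'$ at rate $J(y_{t-})/(p'-p_{t-})^2$ and has the drift $-J(y_t)/(p'-p_t)$ between jumps.
\item At rate $1$, it jumps by $\sqrt\eps\,\omega(p_{t-})$ or $-\sqrt\eps\,\omega(p_{t-})$, with equal probabilities.
\end{enumerate}
During a final epoch, only (P3) is active.

All jump rates and drifts are bounded for fixed $n$. For any strategy, the processes can therefore be constructed jump by jump, by thinning independent Poisson measures. For large $n$, the price stays in a fixed compact subset of $(0,1)$ up to and including the start of the final epoch. Each jump of type (P3) reduces $\omega(p)$ by at most one half. Hence
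\begin{equation}\label{eq:omega}
\inf_t\omega(p_t)\ge c\,2^{-N},
\end{equation}
where $N$, the number of these jumps, is Poisson with mean $T$. Since $x^b\vartheta^b=x^a\vartheta^a$, the price is a martingale. We draw $Y$ with conditional mean $p_T$. If $i\le2$, the price does not jump at fills. If $i=1$, it is independent of the Poisson measures that drive the fills. The market thus belongs to $\M_i(\xi)$.

\emph{Step 3: One regular epoch.} Let $\Gamma'$ be $\Gamma$ without the penalty for jumps of type (P3). Before $\sigma$, the drift of $\Gamma'_t+\sqrt n\,\Psi(t,p_t)+w(y_t)$ equals $\sqrt n\,(\partial_t\Psi+I_1+I_2+I_3+o(1))$, where
\begin{align*}
I_1&:=\eps^{-2}\lambda\sum_\circ\Big[\Delta\ell^\circ(x^\circ)+x^\circ\big(w(y\pm\eps\Delta)-w(y)\big)\Big],\\
I_2&:=\lambda\sum_\circ x^\circ\Big[\Delta\,\partial_pr\,\vartheta^\circ\beta-\big(\kappa[\Psi]-\gamma y^2\big)(\vartheta^\circ\beta)^2\Big],\\
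I_3&:=\big(\gamma y^2-K[\Psi](t,p;p')\big)\,J.
\end{align*}
On $B$, the attainable rates $x^\circ$ are bounded. Convexity and (A3) therefore give $\ell^\circ(x)\ge c'(x-1)^2$. With $e^\circ:=(x^\circ-1)/\eps$ and $e:=(e^b,e^a)$, it follows that
\[
I_1\ge c''|e|^2-C|e|-C\qquad\text{and}\qquad I_2,I_3\ge-C.
\]
Hence the drift is nonnegative when $|e|$ exceeds a fixed constant. Otherwise, $x^\circ$ and $\vartheta^\circ$ are $1+O(\eps)$, and Taylor's formula gives
\begin{align*}
I_1&=\lambda\Big(\Delta^2w''+\Delta\sum_\circ\big(\tfrac12m^\circ(e^\circ)^2\pm e^\circ w'\big)\Big)+o(1)\\
&\ge\lambda\Big(\Delta^2w''-\frac\Delta{2m}w'^2\Big)+o(1).
\end{align*}
We now use \eqref{eq:lowercell}, the inequality $\partial_t\Psi(\hat z)+E>0$, and the continuity of the coefficients. They show that the drift is nonnegative for all quotes and inventories, provided that $\rho$ is small and $n$ is large.

By \eqref{eq:exit}, $v(\sigma,p_\sigma)\ge\Psi(\sigma,p_\sigma)+c\rho^2/2$. Choose $O(\hat z)$ so that $v<\Psi+c\rho^2/4$ on it. Since $w$ is bounded, we conclude that, for large $n$,
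\[
\E\big[\Gamma'_\sigma-\Gamma'_\tau+\sqrt n\,v(\sigma,p_\sigma)\,\big|\,\F_\tau\big]\ge\sqrt n\,v(\tau,p_\tau).
\]

\emph{Step 4: Summation.} Regular epochs end before $T$, so a final epoch is reached almost surely. It starts at a point where $v<0$, and $\Gamma'$ is nondecreasing during it. Summing over the epochs gives $\E[\Gamma'_T]\ge\sqrt n\,v(0,p_0)$.

The predictable quadratic variation of the price grows at a rate that is bounded uniformly in $n$. By (A2), the drift of $r_t$ is then bounded uniformly in $n$ as well. By \eqref{eq:identity},
\begin{align*}
R^n\ge\sqrt n\,v(0,p_0)&+\E\int_0^T\big(\gamma\eps\,\omega(p_t)^2q_t^2-C|q_t|\big)\,dt\\
&+\E\big[\gamma_T\,\omega(p_T)q_T^2-|q_T|\big].
\end{align*}
We minimize both integrands over $q$ and use \eqref{eq:omega}. The last two terms together are then at least $-C\eps^{-1}\E[4^N]\ge-C'n^{1/4}$. This proves part (b) and completes the proof of Theorem~\ref{thm:main}. \qed

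\section{Proof of Theorem~\ref{thm:explicit}}\label{app:explicit}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $\varphi=G\circ\omega$ with $G$ concave and differentiable. Since $\omega(p')-\omega(p)=\omega'(p)(p'-p)-(p'-p)^2$, we have $K[\varphi](p;p')\ge G'(\omega(p))$. Equality holds at $p'=1-p$ if $p\ne\frac12$, and in the limit $p'\to p$ if $p=\frac12$. Thus
\begin{equation}\label{eq:mirror}
K[G\circ\omega]=G'\circ\omega.
\end{equation}

\emph{Part (a).} The stated function $u$ is concave in $\omega$ and satisfies $-\partial_tu\;\partial_\omega u=A/4$. By \eqref{eq:mirror}, it is a classical solution of \eqref{eq:limit} for $i=1$. Theorem~\ref{thm:pde} gives the claim.

\emph{The bounds in part (b).} Let $u_0:=2\sqrt{S(T-t)}\,\mathcal I(p)$. Since $\mathcal I\,\mathcal I''=-1$, this function is concave in $p$ and satisfies $\partial_tu_0+S/\kappa[u_0]=0$. As $F_3\ge S/\kappa$, it is a subsolution for $i=3$. Hence $u_3\ge\max\{u_0,u_2\}$.

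For $u:=u_0+u_2$, we have $K[u]\ge K[u_2]$ and $\kappa[u]\ge K[u_2]+\kappa[u_0]$. By monotonicity,
\[
F_3(\kappa[u],K[u])\le\cE\big(A,S;K[u_2]+\kappa[u_0],K[u_2]\big)\le\frac{\pi^2A}{4K[u_2]}+\frac S{\kappa[u_0]}=-\partial_tu.
\]
Thus $u$ is a supersolution, and $u_3\le u_0+u_2$.

\emph{The differential equation in part (b).} The function $e(s):=\cE(A,S;s,1)$ is continuous and strictly decreasing on $[1,\infty)$, with limit $\pi^2A/4$. Let $P_0:=\pi^2A/2$ and $P_1:=2e(1)$, and define $f\colon(P_0,P_1]\to[0,\infty)$ by $2e(1+f(P))=P$. Then $f$ is continuous, vanishes only at $P_1$, and tends to infinity at $P_0$. Consider
\[
\frac{dP}{dZ}=\frac{Pf(P)-2Z}{2Z(1+f(P))},\qquad Z>0.
\]
The right-hand side extends continuously to $P=P_0$, where it is positive, and it equals $-1$ at $P=P_1$. For each $Z_0>0$, Peano's theorem therefore gives a solution on $[Z_0,\infty)$ with values in $[P_0,P_1]$. Letting $Z_0\downarrow0$ and applying the Arzel\`a--Ascoli theorem, we obtain a solution on $(0,\infty)$. It never takes the value $P_0$, since its derivative would then be positive at a minimum.

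We reparametrize this solution by a variable $s$ such that
\[
\frac{dZ}{ds}=2Z(1+f),\qquad\frac{dP}{ds}=Pf-2Z.
\]
Near the end $Z=0$, the first equation gives $\int Z\,ds<\infty$, and the second then gives $\int f\,ds<\infty$. Since $\log Z\to-\infty$, it follows that $s\to-\infty$. Moreover, $P$ converges, and its limit is $P_1$ because $f$ is integrable.

While $Z$ grows from $R$ to $2R$, the first equation gives $\int f\,ds\le1$. By the second, this takes an $s$-interval of length at most $P_1/R$. Hence $Z\to\infty$ at a finite value of $s$, which we normalize to be $\log\frac12$.

For $x=\exp(s)\in(0,\frac12)$, set $K:=\sqrt Z/x$ and $g:=P/K$. Direct differentiation in $x$ gives
\[
xK'=fK,\qquad g'=-2xK,\qquad-\tfrac12g''=(1+f)K.
\]
Thus $K$ is nondecreasing, has a positive limit at $x=0$, and tends to infinity at $x=\frac12$. With $x=|p-\frac12|$, the function $g$ is of class $C^2$ on $(0,1)$ and vanishes at both endpoints. Since $\omega=\frac14-x^2$, we have $dg/d\omega=K$, so $g$ is concave in $\omega$. By \eqref{eq:mirror}, $K[g]=K=g'(p)/(1-2p)$, and by homogeneity,
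\[
\cE(A,S;\kappa[g],K[g])=\frac{e(1+f)}K=\frac P{2K}=\frac g2.
\]
Therefore $\sqrt{T-t}\,g(p)$ is a classical solution of \eqref{eq:limit} for $i=3$. By Theorem~\ref{thm:pde}, it equals $u_3$.
\end{proof}

\end{document}
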